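# Sharp Localization of Separated Change Points under Fourier Trends and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $d$ Gaussian sequences of length $n$ and known variance $\sigma^2$ that share $K$ change points, with jump vectors of norm at least $\Delta$. Each sequence has its own local trend, an arbitrary combination of the first $m$ Fourier frequencies. Let
$$r^*=8\log K\Big(\frac{\sigma^2}{\Delta^2}+\frac{2\pi^2md\,\sigma^4}{n\Delta^4}\Big).$$
Suppose that $K$, $n/m$ and the minimum spacing diverge, that the spacing constraint leaves the change points room to move, and that the jumps are well above the detection limit. Suppose also that either the segments are much longer than $n/m$, or $d$ is small relative to the jump energy. We prove that the minimax Hausdorff error is asymptotically $r^*/2$, up to rounding, and that exact recovery has the sharp threshold $r^*=1$. The support of one convex program, a filtered group fused Lasso, attains this threshold, and a moving sum applied to its output attains the minimax error. We also study the partial penalized least squares estimator of Jia, Zhang and Tang, for one sequence and a fixed number of large, widely spaced jumps. Exact recovery is then governed by an explicit function of the jump signs, and three upward jumps make it fail at every tuning parameter.

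**Key words and phrases:** Change points, Exact recovery, Genomic waves, Group fused Lasso, Minimax localization, Preconditioning.

## 1. Introduction

Copy number data contain abrupt shifts, which are of biological interest, and slow waves, which are artifacts of measurement (Olshen et al., 2004; Diskin et al., 2008). Jia, Zhang and Tang (to appear), henceforth JZT, describe the waves by a finite Fourier series. They project it out and apply a fused Lasso, or a group fused Lasso when several sequences share their change points. Their simulations are encouraging. They report, however, that standard Lasso theory does not apply to the projected design, and they leave the accuracy of the estimated locations open.

Two broader questions lie behind this problem. How accurately can any method locate common change points when every sequence has an unknown wave? Can a convex method reach that accuracy? A positive answer to the second question is not to be expected from existing theory, because the ordinary fused Lasso produces false change points even when there is no wave.

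We answer both questions, with sharp constants, for Gaussian errors of known variance. The contributions are as follows.

(i) We add a linear column to the design of JZT and allow a tapered frequency cutoff. Under conditions on spacing and signal strength, we prove a finite-sample localization bound for every $d$ and for waves of any amplitude (Theorem 1).

(ii) We prove lower bounds with the same exponent (Theorem 2). When $K\to\infty$, in the two regimes described in the abstract, this determines the minimax error and the exact recovery threshold (Corollary 1).

(iii) In those regimes the unprocessed Lasso support attains the recovery threshold, and its error is asymptotically within a factor of two of the optimum. The case $m=0$ is included. Thus filtering repairs the fused Lasso even when there is no trend.

(iv) For one sequence and a fixed number of large, widely spaced jumps, we determine when the original estimator of JZT recovers the change points, apart from a boundary case (Theorem 3).

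Section 2 reviews the model and earlier results. Section 3 presents the estimator and the theorems, and Section 4 discusses their limits. All proofs are in the Supplementary Material at the end. The paper is theoretical and has no numerical study.

## 2. Review of existing works

We observe
$$\mathbf y_j=\mathbf f(j)+\boldsymbol\mu_j+\sigma\boldsymbol\varepsilon_j\in\mathbb R^d,\qquad j=1,\dots,n,\tag{2.1}$$
where the $\boldsymbol\varepsilon_j$ are independent $N(0,\mathbf I_d)$. Each coordinate of $\mathbf f(x)$ is an arbitrary linear combination of $\cos(2\pi kx/n)$ and $\sin(2\pi kx/n)$, $1\le k\le m$. The change points form the set $S=\{j:\boldsymbol\mu_{j+1}\ne\boldsymbol\mu_j\}$, of size $K\ge1$. All $K+1$ segments have length at least $\ell$, and $\Delta_\tau=\|\boldsymbol\mu_{\tau+1}-\boldsymbol\mu_\tau\|$ is the size of the jump at $\tau$.

Let $\mathcal P$ be the class of such models with $\min_{\tau\in S}\Delta_\tau\ge\Delta$. We measure error by the Hausdorff distance $d_H(\widehat S,S)$, which charges for both false and missed change points.

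Write $\mathbf Y$ for the $n\times d$ data matrix. Let $\mathbf P$ project onto the constants and the first $m$ frequencies, and let $\mathbf X_1$ have columns $(\mathrm I(i>j))_{i\le n}$, $1\le j<n$. The partial penalized least squares estimator of JZT minimizes
$$\tfrac12\|(\mathbf I-\mathbf P)(\mathbf Y-\mathbf X_1\mathbf B)\|_F^2+\lambda\sum_{j=1}^{n-1}\|\mathbf b_j\|\tag{2.2}$$
over matrices $\mathbf B$ with rows $\mathbf b_j^T$.

Without waves, Harchaoui and Lévy-Leduc (2010) studied the fused Lasso as a change-point estimator. Consecutive jumps of the same sign obstruct support recovery (Rojas and Wahlberg, 2014; Qian and Jia, 2016). Remedies include column normalization (Owrang et al., 2017) and post-processing (Lin et al., 2017). The preconditioner of Qian and Jia (2016) is another remedy, but it needs jumps of order $\sigma\sqrt{\log n}$. Bleakley and Vert (2011) analyzed the group fused Lasso for one change point as $d\to\infty$.

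Also without waves, Verzelen et al. (2023) obtained the optimal order $\sigma^2\log K/\Delta^2$ of the Hausdorff error for $d=1$, using nonconvex procedures. Pilliat, Carpentier and Verzelen (2023) obtained optimal detection conditions in high dimensions, up to constants.

The closest methodological work is Pein (2021), who combined the fused Lasso with kernel smoothing. He observed in simulations that the smoother acts as a preconditioner and reduces false detections. Our results establish such an effect for Fourier filters. Recovery of sparse signals by $\ell_1$ minimization when low frequencies are missing is related to the work of Donoho and Logan (1992). Our proof starts from the primal–dual witness method of Wainwright (2009), but must allow a random cluster of active variables around each change point.

## 3. Proposed methods

### 3.1 Filtered partial penalized least squares

Fix $\epsilon\in(0,1/10]$ and an integer $M\ge\max(m,1)$, and put $w=n/M$. Let $\mathbf Q$ be the circulant matrix that multiplies the $k$th Fourier coefficient, $|k|\le n/2$, by
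$$q_k=\mathrm P\{|k|>M(1+V)\}.$$
We consider two choices of $V$.

- The **sharp filter** has $V=0$.
- The **tapered filter** takes $V$ to be the mean of $p=\lfloor\epsilon\ell/(4w)\rfloor$ independent uniform variables on $[0,\epsilon]$.

For $0\le j<n$, let $\mathbf x_j$ be the centered version of $(\mathrm I(i>j)-i/n)_{i\le n}$. Define
$$g=\mathbf x_0^T\mathbf Q\mathbf x_0,\qquad \psi_j=\mathbf Q^{1/2}\mathbf x_j/\sqrt g,\qquad \widetilde{\mathbf Y}=\sigma^{-1}\mathbf Q^{1/2}\mathbf Y+(\mathbf I-\mathbf Q)^{1/2}\mathbf W,$$
where $\mathbf W$ is an independent standard Gaussian matrix. The filter removes the waves, and $\mathbf W$ restores white noise. Lemma 1 below shows that $g\approx n/(2\pi^2M)$. Our estimator $\widehat\beta$ minimizes
$$\tfrac12\Big\|\widetilde{\mathbf Y}-\sum_{j=0}^{n-1}\psi_j\mathbf b_j^T\Big\|_F^2+\lambda\sum_{j=1}^{n-1}\|\mathbf b_j\|,\tag{3.3}$$
and $\widehat S_\lambda=\{j\ge1:\widehat\beta_j\ne0\}$.

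For the sharp filter, $\mathbf W$ has no effect on the minimizer. If also $M=m$, then (3.3) is a rescaling of (2.2) with one additional unpenalized column, a linear trend.

We also use an optional refinement with a target radius $r$. Split $\widehat S_\lambda$ into clusters at gaps of length at least $\ell/2$. Let $u_j\in\mathbb R^d$ be the inner product of $\psi_j$ with the residual matrix in (3.3). For a cluster $\mathcal C$, set
$$T_j=\Big\|u_j+\sum_{i\in\mathcal C}(\psi_j^T\psi_i)\widehat\beta_i\Big\|^2,\qquad 
\widetilde\tau_{\mathcal C}=\mathop{\arg\max}_{|j-\min\mathcal C|\le 2(2r+1)}\ \sum_{i=j-r}^{j+r}T_i.\tag{3.4}$$

### 3.2 Localization error

For $t>0$ put $F=t^2/(d+t)$. Given an integer $h$, consider the following conditions.

(C1) $1\le h\le w/C_\epsilon$.

(C2) $\ell\ge C_\epsilon w\log(2+d/t)$ for the tapered filter, or $\ell\ge C_\epsilon w(1+d/t)\log(2K)$ for the sharp filter.

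(C3) $F\ge C_\epsilon\log M$.

**Theorem 1.** *There is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Under (2.1) and (C1)–(C3), outside an event of probability at most*
$$C_\epsilon K\exp\Big\{-(1-5\epsilon)\frac{hF}{8g}\Big\}+e^{-F/C_\epsilon},\tag{3.5}$$
*these statements hold simultaneously for all $\lambda\ge\sqrt{d+t}$.*

*(a) The minimizer of (3.3) is unique, and every point of $\widehat S_\lambda$ is at distance less than $h$ from $S$.*

*(b) Every $\tau\in S$ with $g\Delta_\tau^2/\sigma^2\ge(1+\epsilon)(\lambda^2-d)$ is at distance less than $h$ from $\widehat S_\lambda$.*

*(c) If $h=2r+1$, then for each such $\tau$ the refinement (3.4) of its cluster is within $r$ of $\tau$.*

No condition is placed on the directions of the jumps or on their maximal size. If $h=1$ and all jumps satisfy the condition in (b), the conclusion is $\widehat S_\lambda=S$. The theorem also covers fixed $n$ and growing $d$. If $\Delta^2$ and $t$ are proportional to $d$, and (C1)–(C2) hold, then (3.5) decays exponentially in $d$.

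The following picture explains the role of the filter. For the ordinary fused Lasso, the noiseless dual variable interpolates the jump signs linearly. It therefore stays on its constraint between two jumps of the same sign. After filtering, it has a cusp at every change point, whatever the neighboring signs are.

The tuning parameter can be chosen without knowing $K$ or $\Delta$. For the tapered filter, let $t_0$ be the smallest $t$ that satisfies (C2) and $F\ge8C_\epsilon\log M$. On the grid $\lambda^2=d+t_0(1+\epsilon)^i$, $i\ge0$, let $\widehat\lambda$ be the largest value that gives as many clusters as $i=0$ does. If $i=0$ gives no clusters, return the empty set.

### 3.3 Minimax optimality

Define the jump energy $E$ and the exponent $J$ by
$$E=\frac{n\Delta^2}{2\pi^2m\sigma^2},\qquad J=\frac{\Delta^2}{8\sigma^2}\cdot\frac{E}{d+E},$$
with $J=\Delta^2/(8\sigma^2)$ when $m=0$. Then $r^*=\log K/J$.

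**Theorem 2.** *Suppose that $2(K+1)\ell\le n$, and let $h=2r+1$ for an integer $r\ge0$. For any estimator $\widehat S$, possibly randomized, each statement below holds for some member of $\mathcal P$. The constants $c,C>0$ are universal, and $c_\epsilon,C_\epsilon>0$ depend only on $\epsilon$.*

*(a) If $h\le\ell/2$, then*
$$\mathrm P\{d_H(\widehat S,S)\le r\}\le\exp\big[-c_\epsilon Ke^{-(1+\epsilon)h\Delta^2/(8\sigma^2)}\big].$$

*(b) If $m\ge1$, $\min(K,E,n/m,\ell m/n)\ge C_\epsilon$ and $h\le n/(40m)$, then*
$$\mathrm P\{d_H(\widehat S,S)\le r\}\le\exp\big[-c_\epsilon Ke^{-(1+\epsilon)hJ}\big].$$

*(c) If $\min(m,n/m)\ge C$ and $E^2/(d+E)\le c\log m$, then $\mathrm P\{d_H(\widehat S,S)\ge n/(4m)\}\ge1/2$.*

Part (c) shows that the order of (C3) cannot be improved when $M=m$ and $t\asymp E$.

Now let all parameters vary along a sequence. Put $\ell_0=\min(\ell,n/m)$, and consider two regimes.

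(A) $m\ge1$, $\ \dfrac{\ell m}{n\log(2+d/E)}\to\infty$ and $\dfrac{E^2}{(d+E)\log m}\to\infty$.

(B) $m\ge0$ and $\dfrac{\ell_0\Delta^2}{\sigma^2\{d+\log(n/\ell_0)\}}\to\infty$.

Regime (A) allows jumps that are undetectable in every individual sequence. Regime (B) allows segments much shorter than the waves.

**Corollary 1.** *Suppose that $K\to\infty$, $\ell_0\to\infty$, $2(K+1)\ell\le n$, and that (A) or (B) holds.*

*(a) Fix $\nu>0$. For suitable $\epsilon$ and $M$, the tapered estimator satisfies $d_H(\widehat S_{\widehat\lambda},S)\le(1+\nu)r^*$ with probability tending to one, uniformly over $\mathcal P$. In particular, it can be made to recover $S$ exactly if $\limsup r^*<1$.*

*(b) For any sequence of integers $r\ge0$,*
$$\sup_{\widehat S}\inf_{\mathcal P}\mathrm P\{d_H(\widehat S,S)\le r\}\longrightarrow
\begin{cases}1,&\liminf\,(2r+1)/r^*>1,\\ 0,&\limsup\,(2r+1)/r^*<1.\end{cases}$$
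*The first limit is attained by (3.3) followed by (3.4).*

For example, write $\Delta^2=d\Delta_1^2$, so that $\Delta_1$ is the root mean square jump per sequence. Under these conditions, the critical number of sequences for exact recovery is
$$d^*=\frac{8\sigma^2\log K}{\Delta_1^2}\Big(1+\frac{2\pi^2m\sigma^2}{n\Delta_1^2}\Big).$$
The factor in parentheses is the price of the waves.

### 3.4 The estimator without the linear column

Let $d=1$. Let $s_1,\dots,s_K$ be the jump signs, and put $s_0=0$ and $\bar s=\sum_ks_k/(K+1)$. Define
$$\gamma=-\min_{x}\int_1^\infty\frac{\cos(xy)}{y^2}\,dy\approx0.3482,\qquad \Theta=\max_{0\le k\le K}|(1+\gamma)\bar s-\gamma s_k|.$$

**Theorem 3.** *Let $d=1$, and fix $K$ and the signs. Suppose that $n/m$, $\ell m/n$, $\Delta/\sigma$ and $E/\log m$ tend to infinity.*

*(a) If $\Theta<1$, then (2.2) with a suitable $\lambda$ has support $S$ with probability tending to one.*

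*(b) If $\Theta>1$, then with probability tending to one there is no $\lambda>0$ for which a minimizer of (2.2) has support $S$.*

Balanced signs, as in the simulations of JZT, give $\Theta=\gamma<1$. Three upward jumps give $\Theta\approx1.011$. When both signs occur, the threshold is $|\bar s|=(1-\gamma)/(1+\gamma)\approx0.483$. Under the same assumptions, Theorem 1 shows that adding the linear column gives exact recovery for every sign pattern.

## 4. Discussion

In the regimes studied here, trend adjustment does two jobs. It removes the waves, and it allows a convex program to reach the information-theoretic threshold for exact recovery.

Some questions remain. First, Corollary 1 does not cover segments shorter than $n/m$ together with $d\gtrsim\ell\Delta^2/\sigma^2$. Theorem 1 can be applied there with a larger $M$, but we have no matching constant.

Second, the procedures use $\sigma$, an upper bound on $m$ and a lower bound on the spacing. The constant $C_\epsilon$ has not been optimized, so practical calibration needs further work.

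Finally, only the norm of a jump vector enters our bounds. Changes confined to a few sequences are therefore allowed, but their sparsity is not exploited.

## Supplementary Material

We take $\sigma=1$. The constants $c$ and $C$, and those implicit in $O(\cdot)$, are universal. For a vector, $O(\cdot)$ bounds its norm. Indices are read modulo $n$, and $|i-j|$ is cyclic distance. We write $\nabla$ for the forward difference and $\nabla^2$ for the centered second difference.

We use the Borell–TIS, Sudakov–Fernique and Slepian inequalities (Adler and Taylor, 2007, Chapter 2). We also use the bound of Laurent and Massart (2000),
$$\mathrm P(|\chi^2_d-d|>2\sqrt{dx}+2x)\le2e^{-x}.\tag{S.1}$$

### S1. The Gram kernel

The cyclic differences of $\mathbf x_j$ are $\mathrm I(i=j)-1/n$. Hence $\psi_i^T\psi_j=G(i-j)$, where $G(0)=1$ and
$$gG(x)=\frac1n\sum_{k=1}^{n-1}\frac{q_k\,e^{2\pi\mathrm ikx/n}}{4\sin^2(\pi k/n)}.\tag{S.2}$$
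To measure the interaction between different change points, define
$$\chi(x)=\max\{g^s|\nabla^sG(y)|:\ s\in\{0,1,2\},\ |y|\ge x\},\qquad \eta=2\sum_{k=1}^K\chi(k\ell/4).$$

**Lemma 1.** *Let $M$ and $w$ exceed a universal constant.*

*(a) $g\asymp w$ and $g=\{1+O(\epsilon+1/M+1/w)\}\,w/(2\pi^2)$.*

*(b) $2\{1-G(x)\}\le|x|/g$ and $|\nabla G|\le C/g$. Moreover $G(x)=1-|x|/(2g)+R(x)$, where $R$ is even, $R(0)=0$, and $|\nabla^2R(x)|\le C/g^2$ for $|x|\le n/4$.*

*(c) $1-|G(x)|\ge c\min(1,|x|/g)$.*

*(d) For the sharp filter, $\eta\le C(w/\ell)\log(2K)$. For the tapered filter with $p\ge3$, $\eta\le C(\ell/w)\pi^{-p}$.*

*Proof.* (a) For a sharp cutoff at $M'$, comparison with an integral gives $g=\{1+O(1/M')\}\cot(\pi M'/n)/(2\pi)$. The taper averages such cutoffs over $M\le M'\le(1+\epsilon)M$.

(b) Since $\mathbf Q\preceq\mathbf I$, we have $2g\{1-G(i-j)\}\le\|\mathbf x_i-\mathbf x_j\|^2\le|i-j|$. By (S.2),
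$$g\nabla^2G(x)=-\mathrm I(x=0)+\frac1n\sum_{k=0}^{n-1}(1-q_k)e^{2\pi\mathrm ikx/n}=-\mathrm I(x=0)+O(1/w).$$
This proves the claim about $R$. It also shows that $\nabla G$ varies by $O(1/g)$ over $\lceil g\rceil$ consecutive points. Its average over those points has modulus at most $2/g$, so $|\nabla G|\le C/g$.

(c) For $|x|\le cg$ use (b). Otherwise, view $G(x)$ as a weighted average of $\cos(2\pi kx/n)$. Each $k\in(2M,3M]$ has weight at least $c/M$. The plain average over these $k$ has modulus at most $|\sin(\pi x/w)|/\{M|\sin(\pi x/n)|\}\le1-c$.

(d) For the sharp filter, the symbol of $g\nabla^sG$ has supremum and total variation $O(w^{2-s})$. Summation by parts gives $\chi(x)\le Cw/x$, and the claim follows.

For the taper, let $\Gamma$ be the sequence on $\mathbb Z$ with Fourier transform $\mathrm P\{|\omega|>2\pi(1+V)/w\}/\{4\sin^2(\omega/2)\}$ on $[-\pi,\pi]$. For $|x|\ge\ell/4$, the characteristic function of $V$ gives
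$$|\nabla^2\Gamma(x)|=\frac{|\mathrm E\sin\{2\pi(1+V)x/w\}|}{\pi|x|}\le\frac1{|x|}\Big(\frac{pw}{\pi\epsilon|x|}\Big)^p\le\frac{\pi^{-p}\ell^3}{|x|^4}.$$
Since $\Gamma$ vanishes at infinity, summing gives $|\nabla^s\Gamma(x)|\le C\pi^{-p}\ell^3|x|^{-2-s}$ for $s=0,1,2$. The periodization of $\Gamma$ is $gG$. Hence $\chi(x)\le C\pi^{-p}(\ell/g)(\ell/x)^2$ for $x\ge\ell/4$, which proves the claim. ∎

### S2. Regression on the true change points

Put $\lambda^2=d+t$, $\theta_*=h/g$ and $\delta=c_0\epsilon^4$, where $c_0$ is a small universal constant. For large $C_\epsilon$, Lemma 1 and (C1)–(C2) give
$$\eta\lambda^2\le\delta t,\qquad\theta_*\le\delta^2,\qquad\ell\ge20g,\qquad K\le M.\tag{S.3}$$
We may assume that $F\theta_*\ge1$, since otherwise (3.5) exceeds one.

Let $S_0=S\cup\{0\}$, and let $\tau(j)$ be a point of $S_0$ nearest to $j$. Define
$$\theta_j=\min\{1,|j-\tau(j)|/g\},\qquad\bar\theta_j=\max(\theta_j,\theta_*),\qquad\rho_j=G(j-\tau(j)).$$
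On either side of $j$, the $k$th point of $S_0\setminus\{\tau(j)\}$ is at distance at least $k\ell/2$. Sums of $g^s|\nabla^sG|$ over these points are therefore at most $\eta$, even if each argument is shifted by up to $2g+2$. In particular, $G_{S_0S_0}^{-1}-\mathbf I$ has absolute row and column sums at most $2\eta$.

Set $c_j=G_{jS_0}G_{S_0S_0}^{-1}$ and $\kappa_{ji}=G(j-i)-c_jG_{S_0i}$. Let $B_{ij}=\min(\theta_i,\theta_j)$ if $\tau(i)=\tau(j)$ and $i,j$ lie on the same side of that point. Otherwise let $B_{ij}=0$.

Let $A_\tau=\{i:|i-\tau|<h\}$ and $A=\bigcup_{\tau\in S}A_\tau$, and put $A_0=\{0\}$. For vectors $\mathbf b_i$ supported on $A\cup\{0\}$, define
$$\Lambda=\max_{\tau\in S}\sum_{i\in A_\tau}\theta_i\|\mathbf b_i\|,\qquad H_j=\sum_i\{G(j-i)-G(j-\tau(i))\}\mathbf b_i.$$

**Lemma 2.** *Let $\mathbf 1_\tau$ denote the coordinate row vector at $\tau$. For every $j$,*
$$\|c_j-\rho_j\mathbf 1_{\tau(j)}\|_1\le C\eta\theta_j,\qquad \kappa_{jj}=1-\rho_j^2+O(\eta\theta_j),\qquad\kappa_{jj}\le\theta_j,$$
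$$H_j=O(\Lambda),\qquad\sum_i\kappa_{ji}\mathbf b_i=\sum_iB_{ji}\mathbf b_i+O(\theta_j\Lambda).$$
*In particular, $\kappa_{ij}=B_{ij}+O(\theta_i\theta_j)$ for $i\in A$.*

*Proof.* Write $\tau=\tau(j)$. The row $G_{jS_0}-\rho_jG_{\tau S_0}$ vanishes at $\tau$ and has $\ell_1$ norm $O(\eta\theta_j)$. Multiplying by $G_{S_0S_0}^{-1}$ proves the first claim, and the second follows. As a residual variance, $\kappa_{jj}\le1-\rho_j^2\le\theta_j$.

The terms of $H_j$ with $i\in A_\tau$ contribute $O(\Lambda)$, because $|\nabla G|\le C/g$. The other terms contribute $O(\eta\Lambda)$. Since $\|c_j-\mathbf 1_\tau\|_1\le C\theta_j$,
$$\sum_i\kappa_{ji}\mathbf b_i=H_j-c_jH_{S_0}=H_j-H_\tau+O(\theta_j\Lambda).$$
This suffices if $\theta_j=1$. If $\theta_j<1$ and $i\in A_\tau$, Lemma 1(b) gives
$$G(j-i)-G(j-\tau)-G(\tau-i)+1=B_{ji}+O(\theta_i\theta_j).$$
By the bound on second differences, the other clusters contribute $O(\eta\theta_j\Lambda)$ to $H_j-H_\tau$. ∎

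### S3. Control of the noise

Put $\beta_j=\sqrt g(\boldsymbol\mu_{j+1}-\boldsymbol\mu_j)$, cyclically. Then $\widetilde{\mathbf Y}=\sum_j\psi_j\beta_j^T+\widetilde{\mathbf W}$, where $\widetilde{\mathbf W}$ is standard Gaussian.

Let $U_j=\widetilde{\mathbf W}^T\psi_j$ and $\xi_j=U_j-c_jU_{S_0}$. The process $\xi$ is independent of $U_{S_0}$ and vanishes on $S_0$. Its coordinates are independent with covariance $\kappa$, and their increments have variance at most $|i-j|/g$.

For $\tau\in S$, write $\beta_\tau+U_\tau=\lambda_\tau\mathbf e_\tau$ with $\lambda_\tau\ge0$ and $\|\mathbf e_\tau\|=1$. Put $t_\tau=\lambda_\tau^2-d$. Let $\mathcal V$ consist of these $\mathbf e_\tau$ and the directions of the $U_\tau$, $\tau\in S_0$.

**Lemma 3.** *Outside an event of probability at most (3.5), the following hold.*

(N1) $|\langle\xi_i,\xi_j\rangle-d\kappa_{ij}|\le\delta t(\bar\theta_i\bar\theta_j)^{1/2}$ for all $i,j$.

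(N2) $\lambda|\langle\mathbf v,\xi_j\rangle|\le t\min(\bar\theta_j,\delta)$ for all $j$ and $\mathbf v\in\mathcal V$.

(N3) $2\lambda\langle\mathbf e_\tau,\xi_j\rangle\le(1-\epsilon)t\bar\theta_j$ for $\tau\in S$ and $|j-\tau|<g$.

(N4) $2\lambda|\langle\mathbf e_\tau,\xi_{j+h}-\xi_j\rangle|\le(1-\epsilon)t\theta_*$ for $\tau\in S$ and $|j-\tau|\le5h$.

(N5) $\|U_\tau\|\le\lambda$ on $S_0$, and $t_\tau\ge(1-\delta)\|\beta_\tau\|^2-\delta t$ on $S$.

*Proof.* Put $x=c\delta^2F$. Since $dF\le t^2$ and $F\le t$, a small $c$ makes $\sqrt{dx}+x$ an arbitrarily small multiple of $\delta t$. Then (N5) fails with probability at most $CKe^{-x}$. This follows from (S.1), a Gaussian tail bound, and $2\|\beta_\tau\|\sqrt{2x}\le\delta\|\beta_\tau\|^2+2x/\delta$.

For (N1), consider levels $s\ge0$ with $2^s\le g$. Level $s$ consists of the increments of $\xi$ over dyadic subintervals of $[0,n]$ of length $2^s$. At the top level, include also the values of $\xi$ at the grid points. Level $s$ has at most $Cn2^{-s}$ members, each with coordinate variance at most $2^{s+1}/g$.

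Put $x_s=x+2\log_+(h2^{-s})$. By polarization and (S.1), the inner product of members of levels $s$ and $s'$ differs from its mean by at most
$$C2^{(s+s')/2}g^{-1}\big\{\sqrt{d(x_s+x_{s'})}+x_s+x_{s'}\big\},$$
except with probability $4e^{-x_s-x_{s'}}$. These probabilities sum to at most $(Ce^{-x}n/h)^2\le(CMFe^{-x})^2$.

Every $\xi_j$ is a signed sum of at most three members from each level with $2^s\le g\theta_j$. Also,
$$\sum_{2^s\le g\theta_j}(2^s/g)^{1/2}\{1+\log_+(h2^{-s})\}\le C\bar\theta_j^{1/2}.$$
Bilinearity now proves (N1).

For the remaining events, condition on $U_{S_0}$. If a centered Gaussian family has variances at most $\theta$ and expected maximum at most $C\sqrt\theta$, then Borell–TIS gives
$$\mathrm P(\max>y\sqrt\theta)\le C_\epsilon e^{-(1-\epsilon)y^2/2},\qquad y\ge0.\tag{S.4}$$
By Sudakov–Fernique comparison with Brownian motion, (S.4) applies to each of these families:

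- $\pm\langle\mathbf v,\xi_j\rangle$ for $|j-\tau|\le\theta g$, where $\tau\in S_0$;
- $\pm\langle\mathbf v,\xi_j\rangle$ on any interval of length $g$, with $\theta=1$;
- the increments in (N4), with both signs and $\theta=\theta_*$.

Let $\Pi=K\exp\{-(1-5\epsilon)F\theta_*/8\}$, which we may assume is at most one. If (N3) fails, then the first family exceeds $y\sqrt\theta$ for some $\theta=\theta_*(1+\epsilon)^k$, $k\ge1$, where
$$y=\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\sqrt{F\theta}}2.$$
Summing (S.4) over $k$ and $\tau$, and using $F\theta_*\ge1$, bounds the probability by $C_\epsilon\Pi$. The third family gives the same bound for (N4).

For the bound $t\bar\theta_j$ in (N2) with $\theta_j<1$, the threshold is at least doubled and there are $O(K^2)$ pairs $(\mathbf v,\tau)$. The failure probability is at most $C_\epsilon\Pi^2$. By the second family, the bound $\delta t$ fails with probability at most $C_\epsilon KMe^{-c\delta^2F}$.

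Finally, (C3) and $K\le M$ absorb all terms not involving $\Pi$ into $e^{-F/C_\epsilon}$. ∎

### S4. Proof of Theorem 1

Work on the event of Lemma 3. Both $t/\lambda$ and $t/\lambda^2$ increase with $t$, so (S.3) and (N1)–(N5) remain true for all larger $t$. It therefore suffices to treat $\lambda^2=d+t$. By (N1), $\|\xi_j\|\le\lambda\bar\theta_j^{1/2}$.

Let $\widehat\beta$ minimize (3.3) among coefficients supported on $A\cup\{0\}$. A null vector of $G$ is a trigonometric polynomial of degree at most $2M$. If it has this support, it has more than $4M$ zeros and vanishes. The restricted problem is thus strongly convex, and $\widehat\beta$ is unique and continuous in $\lambda$.

With $u=G(\beta-\widehat\beta)+U$, the optimality conditions are
$$u_0=0,\qquad\|u_i\|\le\lambda,\qquad\widehat\beta_i=a_iu_i,\quad a_i=\|\widehat\beta_i\|/\lambda\qquad(i\in A).$$
Call $i\in A$ active if $a_i>0$, in which case $\|u_i\|=\lambda$. From now on, $\Lambda$ and $H$ refer to $\widehat\beta$. By Lemma 2,
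$$u_j+\sum_iB_{ji}\widehat\beta_i=z_j+O(\theta_j\Lambda),\qquad z_j:=c_ju_{S_0}+\xi_j.\tag{S.5}$$

Write $\mathcal L(\alpha)$ for any linear combination of the vectors $u_\tau$ and $U_\tau$, $\tau\in S_0$, whose coefficients have absolute sum $O(\alpha)$. Its norm is $O(\alpha\lambda)$. The vectors $D_\tau=\beta_\tau-\sum_{i\in A_\tau}\widehat\beta_i$ satisfy $D=G_{S_0S_0}^{-1}(u_{S_0}-U_{S_0}+H_{S_0})$. Hence, for $\tau\in S$,
$$u_\tau+\sum_{i\in A_\tau}\widehat\beta_i=\lambda_\tau\mathbf e_\tau+\mathcal L(\eta)+O(\Lambda).\tag{S.6}$$

**Step 1: a maximum principle within a cluster.** On $A_\tau$, equation (S.5) reads
$$\{(\mathbf I+Ba)u\}_i=u_\tau+\zeta_i,\qquad\zeta_i=\xi_i+\mathcal L(\delta)+O(\theta_*\Lambda),\tag{S.7}$$
where $a=\mathrm{diag}(a_i)$ and $\zeta_\tau=0$.

On each side of $\tau$, the matrix $B$ is a Brownian covariance. Its inverse is positive definite and tridiagonal, with nonpositive off-diagonal entries and nonnegative row sums. Therefore $(B^{-1}+a)^{-1}$ has nonnegative entries. From
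$$(\mathbf I+Ba)^{-1}=(B^{-1}+a)^{-1}B^{-1}=\mathbf I-(B^{-1}+a)^{-1}a,$$
we see that this matrix has row sums $\phi_i\in[0,1]$ and absolute row sums at most $2$. We also see that $a(\mathbf I+Ba)^{-1}$ is symmetric. Setting $\phi_\tau=1$, we obtain
$$\|u_i-\phi_iu_\tau\|\le2\max_{A_\tau}\|\zeta\|,\qquad\sum_{i\in A_\tau}\widehat\beta_i=\sum_{i\in A_\tau}a_i\phi_i(u_\tau+\zeta_i).\tag{S.8}$$

Suppose that $\Lambda\le\lambda$. Then $\zeta_i=O(\delta\lambda)$. At an active $i$, (S.8) forces $\phi_i\ge1-C\delta$, so
$$\|u_i-u_\tau\|\le C\delta\lambda.\tag{S.9}$$
The nonzero coefficients in a cluster are thus nearly parallel. At the outermost active point on either side of $\tau$, (S.7) gives $\sum\theta_i\widehat\beta_i=O(\delta\lambda)$, where the sum is over that side. It follows that $\Lambda\le C\delta\lambda\le\lambda/2$.

This implication holds for all larger tuning parameters too. The ratio $\Lambda/\lambda$ is continuous and vanishes for large $\lambda$, so it cannot cross the interval $(1/2,1]$. Hence $\Lambda\le C\delta\lambda$ and (S.9) hold unconditionally.

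**Step 2: dependence of $u_\tau$ on the noise.** Substitute (S.8) into (S.6) and divide by $1+\sum a_i\phi_i$. This gives
$$u_\tau=\alpha_\tau\mathbf e_\tau-\sum_{i\in A_\tau}p_i\xi_i+\mathcal L(\delta)+O(\Lambda),\tag{S.10}$$
where $\alpha_\tau\ge0$, $0\le p_i\le a_i$ and $\sum p_i\le1$. Taking norms shows that $\alpha_\tau\le(1+C\delta)\lambda$. Note also that $d\sum p_i\theta_i\le\lambda\Lambda$.

Let $X_j=\max_{\tau\in S_0}|\langle u_\tau,\xi_j\rangle|$. Take inner products of (S.10) with $\xi_j$, and use (N1), (N2) and $|\kappa_{ij}|\le C\theta_i$. After absorbing a term $C\delta X_j$, we get
$$X_j\le C\{t\min(\bar\theta_j,\delta)+\lambda\Lambda\}.\tag{S.11}$$

Now let $\tau=\tau(j)\in S$ and $\theta_j<1$. Since $B_{ij}\ge0$, we have $\kappa_{ij}\ge-C\theta_i\theta_j$. The negative sign before the $p_i$ in (S.10), together with (N1)–(N3) and (S.11), gives the sharper one-sided bound
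$$2\langle u_\tau,\xi_j\rangle\le(1-\epsilon+C\delta)t\bar\theta_j+C(\delta+\bar\theta_j^{1/2})\lambda\Lambda.\tag{S.12}$$

**Step 3: a sharper bound on $\Lambda$.** For every $j$, Lemma 2, (S.3) and (N1) give
$$\|z_j\|^2\le\lambda^2-t(1-\rho_j^2)+C\delta t\bar\theta_j+2\langle c_ju_{S_0},\xi_j\rangle.\tag{S.13}$$
Suppose that $\tau=\tau(j)\in S$ and $\theta_j<1$. Then $1-\rho_j^2=\theta_j+O(\theta_j^2)$, and the last term is $2\langle u_\tau,\xi_j\rangle+O(\theta_jX_j)$. Using (S.5), (S.11), (S.12) and $z_j=O(\lambda)$, we obtain
$$\Big\|u_j+\sum_iB_{ji}\widehat\beta_i\Big\|^2\le\lambda^2-t\theta_j+(1-\epsilon+C\delta+C\bar\theta_j)t\bar\theta_j+C(\delta+\bar\theta_j^{1/2})\lambda\Lambda.\tag{S.14}$$

Take $j$ to be the outermost active point on one side of $\tau$. By (S.9), the left side is at least $\lambda^2+\lambda\sum\theta_i\|\widehat\beta_i\|$, where the sum is over that side. Thus $\lambda\Lambda\le Ct\theta_*+C\delta\lambda\Lambda$, and so
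$$\lambda\Lambda\le Ct\theta_*.\tag{S.15}$$

**Step 4: proof of (a).** We show that $\|u_j\|<\lambda$ for every $j\notin A\cup\{0\}$.

If $\theta_j>\sqrt\delta$, then (S.5), (S.11), (S.13), (S.15) and Lemma 1(c) give
$$\|u_j\|^2\le\lambda^2-c\sqrt\delta\,t+C\delta t<\lambda^2.$$

If $\theta_j\le\sqrt\delta$, then (S.5) gives $\|u_j-u_{\tau(j)}\|\le C\delta^{1/4}\lambda$. This settles the case $\tau(j)=0$. Otherwise $\bar\theta_j=\theta_j$, and (S.9) shows that $\langle u_j,\widehat\beta_i\rangle\ge0$ for $i\in A_{\tau(j)}$. By (S.14) and (S.15),
$$\|u_j\|^2\le\lambda^2-(\epsilon-C\delta^{1/4})t\theta_j<\lambda^2.$$

Hence $\widehat\beta$ solves the unrestricted problem. All minimizers have the same $u$, so they are supported on $A\cup\{0\}$ and equal $\widehat\beta$.

**Step 5: proof of (b).** If $\|\beta_\tau\|^2\ge(1+\epsilon)t$, then (N5) gives $t_\tau\ge(1+\epsilon/2)t$. If $\widehat\beta$ vanished on $A_\tau$, then (S.6) would give $\lambda_\tau\le\lambda+C\eta\lambda+C\Lambda$. By (S.3) and (S.15) this implies $t_\tau\le(1+C\delta)t$, a contradiction.

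**Step 6: proof of (c).** The cluster near $\tau$ is $\widehat S_\lambda\cap A_\tau$. For $|j-\tau|\le4h$ we have $T_j=\|\rho_j\lambda_\tau\mathbf e_\tau+\xi_j+o_j\|^2$, where
$$o_j=(c_j-\rho_j\mathbf 1_\tau)U_{S_0}+\sum_{\tau'\in S_0\setminus\{\tau\}}G(j-\tau')D_{\tau'}-H'_j$$
and $H_j'$ is the part of $H_j$ due to the other clusters. The formula for $D$ and the proof of Lemma 2 give
$$o_j=\mathcal L(\eta)+O(\eta\Lambda),\qquad o_j-o_\tau=O(\eta\theta_*\lambda).$$
By (N2), (S.11) and (S.15), $\langle o_j,\xi_j\rangle=O(\delta t\theta_*)$.

Since $t_\tau\ge t$, the first inequality in (S.3), (N2) and (N4) hold with $(\lambda_\tau,t_\tau)$ in place of $(\lambda,t)$. Expanding the square, and using (N1) and Lemma 2 for $\|\xi_j\|^2$, we find
$$T_j-T_\tau=-t_\tau\theta_j+2\lambda_\tau\langle\mathbf e_\tau,\xi_j\rangle+O(\delta t_\tau\theta_*).$$
Within this range, (N4) therefore gives $T_{j+h}<T_j$ for $j\ge\tau$, and $T_{j-h}<T_j$ for $j\le\tau$. So the moving sum in (3.4) increases strictly up to $\tau-r$ and decreases strictly from $\tau+r$. The search interval contains $\tau$, which proves (c). ∎

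### S5. Proof of Theorem 2

For (a) and (b), start from the locations $2k\ell$, $1\le k\le K$. Declare $K'$ of them movable, and shift each movable point by $0$ or $h$ using independent fair coins. If $d_H(\widehat S,S)\le r$, then $\widehat S$ determines every coin, because the two neighborhoods of radius $r$ are disjoint. If the experiment is a product over the coins, with Bayes error $\varrho$ in each factor, the success probability is at most $e^{-K'\varrho}$.

Write $\bar\Phi$ for the standard normal upper tail. We use $\bar\Phi(z)\ge c_\epsilon e^{-(1+\epsilon)z^2/2}$.

(a) Take $K'=K$, no wave, and known jump vectors of norm $\Delta$. The coins affect disjoint sets of observations, and $\varrho=\bar\Phi(\Delta\sqrt h/2)$.

(b) It suffices to prove the bound with $1+C\epsilon$ in the exponent, for small $\epsilon$. Use the tapered filter with $M=\lfloor m/(1+\epsilon)\rfloor$. Then $g\Delta^2=\{1+O(\epsilon)\}E$ and $h\le g$, and a large $C_\epsilon$ makes $\eta$ as small as we wish.

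Let $L=\lceil2/\epsilon\rceil$, and form $K'=\lfloor K/(L+1)\rfloor$ groups of $L+1$ points. In each group, one point is movable and has jump $\Delta\mathbf v$. The vector $\mathbf v$ is uniform on the unit sphere, independently across groups. The other $L$ points have jumps $-\Delta\mathbf v/L$. Call the resulting centered step function $\boldsymbol\mu'$.

Add a known step function with a jump of norm $2\Delta$ at each immovable point, and take the wave $\mathbf f=(\mathbf Q^{1/2}-\mathbf I)\boldsymbol\mu'$. This wave has only frequencies $1,\dots,m$, so the model belongs to $\mathcal P$.

Subtract the known step function. The jumps in each group sum to zero, so the group with movable base point $\tau$ contributes the mean
$$\big(\sqrt g\,\psi^++s\sqrt h\,\psi^-/2\big)\Delta\mathbf v^T,\qquad 
\psi^+=\frac{\psi_\tau+\psi_{\tau+h}}2-\bar\psi,\qquad\psi^-=\frac{\psi_{\tau+h}-\psi_\tau}{\sqrt{h/g}}.$$
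Here $s=\pm1$ is the coin, and $\bar\psi$ is the average of the $\psi_i$ over the other $L$ points.

We have $\|\psi^-\|^2\le1$ and $\|\psi^+\|^2\le1+1/L+C\eta$, and $\psi^-$ is orthogonal to $\psi_\tau+\psi_{\tau+h}$. The Gram matrix of all the vectors $\psi^\pm$ thus has off-diagonal absolute row sums $O(\eta)$, and its norm is at most $1+\epsilon$.

Consequently the data can be simulated from independent pairs, one for each group,
$$Y^+=b_+\mathbf v+\zeta^+,\qquad Y^-=sb_-\mathbf v+\zeta^-,$$
where $b_+^2=(1+\epsilon)g\Delta^2$, $b_-^2=(1+\epsilon)h\Delta^2/4$, and $\zeta^\pm$ are independent standard Gaussian vectors. To do so, apply the contraction with columns $\psi^\pm/\sqrt{1+\epsilon}$, and add Gaussian noise that restores the identity covariance.

In this more informative experiment, the likelihood of $s$ increases with $\|b_+Y^++sb_-Y^-\|$. The Bayes rule is therefore the sign of $\langle Y^+,Y^-\rangle$, and
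$$\varrho=\mathrm E\,\bar\Phi\big(b_-\langle\mathbf v,Y^+\rangle/\|Y^+\|\big).$$
With probability at least $c$, we have $\langle\mathbf v,\zeta^+\rangle\le0$ and the part of $\zeta^+$ orthogonal to $\mathbf v$ has squared norm at least $d-1$. Since $E\ge C_\epsilon$, it follows that
$$\varrho\ge c\,\bar\Phi\Big(\frac{b_-b_+}{(b_+^2+d-1)^{1/2}}\Big)\ge c_\epsilon e^{-(1+C\epsilon)hJ}.$$

(c) Use the sharp filter with $M=m$. Place $K-1$ known jumps at $\ell,2\ell,\dots$. Choose the last location $\tau$ uniformly among at least $m/5$ points of $[n/2,3n/4]$ that are at least $n/(2m)$ apart. Give it a $N(0,C\Delta^2\mathbf I_d/d)$ jump, which has norm at least $\Delta$ with probability at least $0.9$. Center this step, and let the wave cancel its first $m$ frequencies.

After the known jumps are removed, the $d$ sequences are independent $N(0,\Sigma_\tau)$ given $\tau$. Since $\|\mathbf Q(\mathbf x_\tau-\mathbf x_0)\|^2\le4g$, the matrix $\Sigma_\tau-\mathbf I$ has rank one and norm at most $v=CE/d$. The symmetrized Kullback–Leibler divergence between two locations is at most
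$$\frac d2\|\Sigma_\tau-\Sigma_{\tau'}\|_F\|\Sigma_\tau^{-1}-\Sigma_{\tau'}^{-1}\|_F\le\frac{2dv^2}{1+v}\le\frac{CE^2}{d+E}.$$
By Fano's inequality, any rule misidentifies $\tau$ with probability at least $0.6$. If $d_H(\widehat S,S)<n/(4m)$, then $\max\widehat S$ identifies $\tau$. Discarding the event that the jump is too small proves (c). ∎

### S6. Proof of Corollary 1

Under (A) take $M=m$. Under (B) take $M=\lceil2C_\epsilon n/\ell_0\rceil$. In both cases $w\to\infty$, $M\ge K\to\infty$ and $r^*=o(w)$.

Let $t_1$ be the largest number $t_0(1+\epsilon)^i$, $i\ge0$, not exceeding $g\Delta^2/(1+\epsilon)$. By (A) or (B), it eventually exists and satisfies (C2)–(C3). By Lemma 1(a),
$$\frac{t_1^2}{8g(d+t_1)}=\{1+O(\epsilon)\}J.$$
Under (B), this uses $d=o(t_1)$ and $d=o(E)$.

Apply Theorem 1 with $t=t_1$ and $h=\lfloor(1+\nu)r^*\rfloor+1$. For small $\epsilon$, (3.5) tends to zero. Apply it also with $t=t_0$ and $h=\lfloor w/C_\epsilon\rfloor$. The failure probability is then at most $C_\epsilon KM^{-2}+M^{-8}$, which tends to zero.

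On the intersection of the two events, both $t_0$ and $t_1$ give $K$ clusters. Therefore $\widehat\lambda^2\ge d+t_1$, and $\widehat S_{\widehat\lambda}$ has $K$ clusters. By Theorem 1(a), all its points lie within $(1+\nu)r^*$ of $S$. Each change point must then have its own cluster, which proves (a).

For the first limit in (b), choose $\nu>0$ so that $2r+1\ge(1+\nu)r^*$ eventually. Apply Theorem 1(c) with $\lambda^2=d+t_1$, taking $h$ to be the smallest odd integer that is at least $(1+\nu)r^*$. The second limit follows from Theorem 2(b) under (A), and from Theorem 2(a) under (B). ∎

### S7. Proof of Theorem 3

Use the sharp filter with $M=m$, so that $\eta\to0$ and $m\to\infty$. After rescaling, (2.2) is a Lasso with columns $\psi_j-\psi_0$. Write $\tau_0=0$ and $S=\{\tau_1,\dots,\tau_K\}$. Constants in this proof may depend on $K$ and the signs.

For a solution with support $S$ and signs $s'_k$, the optimality conditions give
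$$\widehat\beta_{\tau_k}=\beta_{\tau_k}+O_P(1)-\lambda\omega_k,\qquad u_j=\lambda v_j+\xi_j',\qquad v_j=v^\circ+\sum_{k=0}^K\omega_kG(j-\tau_k).\tag{S.16}$$
The numbers $v^\circ$ and $\omega_k$ are determined by $\sum_k\omega_k=0$ and $v_{\tau_k}=s_k'$, with $s'_0=0$. The variable $\xi'_j$ is the residual of $U_j-U_0$ after regression on its values at $S$. The random terms do not depend on $\lambda$.

Since $G_{S_0S_0}\to\mathbf I$, we have $\omega_k\to s'_k-\bar s'$. For $k\ge1$ this limit has the sign of $s_k'$. As $|\beta_{\tau_k}|\to\infty$, the first identity in (S.16) forces $s'=s$, simultaneously for all $\lambda$, with probability tending to one. For these signs, uniformly over $j$ with $\tau(j)=\tau_k$,
$$v_j=s_k+\omega_k(\rho_j-1)+O(\eta\theta_j)=\bar s+(s_k-\bar s)\rho_j+o(\theta_j).\tag{S.17}$$
Riemann sums in (S.2), together with $\chi(x)\le Cw/x$, show that
$$G(x)=\int_1^\infty\frac{\cos(2\pi|x|y/w)}{y^2}\,dy+o(1)$$
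uniformly in $x$. Thus the minimum of $\rho_j$ near each $\tau_k$ tends to $-\gamma$.

Suppose that $\Theta<1$. The function $\rho\mapsto|\bar s+(s_k-\bar s)\rho|$ is convex. It is at most $1$ at $\rho=1$ and at most $\Theta$ at $\rho=-\gamma$. By (S.17) and Lemma 1(c), $|v_j|\le1-c\theta_j$.

The process $\xi'$ vanishes on $S_0$ and has variances at most $4$. Its increments have variance at most $|i-j|/g$. Applying (S.4) on dyadic shells around $S_0$, and on intervals of length $g$ elsewhere, gives
$$\max_{j\notin S_0}|\xi_j'|/\theta_j=O_P(\sqrt g+\sqrt{\log m}).$$
Take $\lambda=\sqrt g\Delta/3$, which is of larger order. With probability tending to one, the candidate (S.16) has the correct signs and $|u_j|<\lambda$ off $S$. This proves (a).

Suppose that $\Theta>1$. By (S.17) there is a deterministic sequence of indices $j$ with $|v_j|\to\Theta$. At these indices, the constraint $|u_j|\le\lambda$ forces $\lambda\le C|\xi'_j|=O_P(1)$. The remaining constraints then force $\max_j|\xi'_j|=O_P(1)$.

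On the other hand, $\max_j|\xi_j'-U_j|=O_P(1)$, because the regression has fixed rank. Among the $U_j$ there are at least $cm$ variables with pairwise correlations at most $1/2$. By Slepian's inequality, $\max_j|U_j|\to\infty$ in probability. Hence the constraints can all hold only on an event of vanishing probability, which proves (b). ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

Bleakley, K. and Vert, J. P. (2011). The group fused Lasso for multiple change-point detection. arXiv:1106.4199.

Diskin, S. J. et al. (2008). Adjustment of genomic waves in signal intensities from whole-genome SNP genotyping platforms. *Nucleic Acids Res.*, 36, e126.

Donoho, D. L. and Logan, B. F. (1992). Signal recovery and the large sieve. *SIAM J. Appl. Math.*, 52, 577–591.

Harchaoui, Z. and Lévy-Leduc, C. (2010). Multiple change-point estimation with a total variation penalty. *J. Amer. Statist. Assoc.*, 105, 1480–1493.

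Jia, S., Zhang, C. and Tang, Y. (to appear). Change-point detection with local trend adjustment. *Statistica Sinica*, doi:10.5705/ss.202024.0355.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28, 1302–1338.

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. *Adv. Neural Inf. Process. Syst.*, 30.

Olshen, A., Venkatraman, E., Lucito, R. and Wigler, M. (2004). Circular binary segmentation for the analysis of array-based DNA copy number data. *Biostatistics*, 5, 557–572.

Owrang, A., Malek-Mohammadi, M., Proutiere, A. and Jansson, M. (2017). Consistent change point detection for piecewise constant signals with normalized fused LASSO. *IEEE Signal Process. Lett.*, 24, 799–803.

Pein, F. (2021). Change-point regression with a smooth additive disturbance. arXiv:2112.03878.

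Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.*, 17, 1240–1315.

Qian, J. and Jia, J. (2016). On stepwise pattern recovery of the fused Lasso. *Comput. Statist. Data Anal.*, 94, 221–237.

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.*, 51, 1586–1610.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 55, 2183–2202.
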